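# Experience replay without a value model in MDPs with linear action effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient needs a model of how the actions at a state differ from one another. Q-learning also needs a model of the value of the state. We ask whether the first kind of model is enough to learn from a replay buffer. We consider finite-horizon problems in which the effect of the action on rewards and transitions is linear in $d$ known features, while the state values are unrestricted. The buffer holds a batch of episodes from each of $m$ Markov policies, possibly chosen adaptively, whose action probabilities are logged and at least $\tau$. We show that a combination of policy gradient and Q-learning comes within $\epsilon$ of every policy whose states the pooled buffer covers. The number of episodes is polynomial in $d$, $m$, the horizon, the coverage coefficient, $1/\tau$ and $1/\epsilon$. The method mixes the two updates with a state-dependent weight and fits a value network that need not be accurate. The polynomial has large degree, and fitting the network is a non-convex problem. We also show that a learner restricted to two-time expectations, which include the updates of PGQL with a fixed mixing weight, can need precision exponential in the horizon.

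## 1 Introduction

Model-free reinforcement learning offers two ways to use a function approximator. An action-value method represents the whole return that follows an action. A policy gradient method only has to represent the advantage of one action over another, because anything common to all actions cancels from its update (Sutton et al., 1999). The second task can be far easier. The health of a patient or the revenue of a shop may be very hard to predict even when the effect of an intervention is simple.

The attraction of action-value methods is that they can reuse old data. In particular they can *stitch*: if one past policy explored the beginning of a good route and another explored its end, Bellman backups join the two. The quantity passed from one policy's data to the other's is the value of the state where they meet. This is the quantity that policy gradient does not model.

O'Donoghue et al. (2017) observed that regularized policy gradient is a form of advantage learning. They attached a value estimate to the policy and trained the result with both policy gradient and replayed Q-learning, calling the method PGQL. Their guarantees concern tabular fixed points. This leaves open whether such a combination can have the strengths of both parts: can it stitch like Q-learning while assuming a model only for the effects of actions?

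In this paper we show that it can, when those effects are linear and each logged policy is Markov, randomized, and run for polynomially many episodes (Theorem 1). The proof rests on one observation. Errors in the advantages can grow from step to step, but only at a rate proportional to the influence of the action on the next state. When action effects are linear, the same influence forces the process to forget whatever the features do not describe. We therefore apply Q-learning at a rate proportional to a measured influence, and remove the resulting bias with a cascade of corrections. Each correction shrinks the bias by a constant factor and enlarges the noise by a constant factor, so logarithmically many suffice.

We then show that statistics involving only two time steps are not enough unless they are known to exponential precision (Theorem 2). This covers the expected updates of PGQL with a fixed mixing weight.

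### 1.1 Prior work

Polynomial guarantees for learning from logged data usually assume a model of the values. Examples are linear MDPs (Jin et al., 2021) and realizable values together with realizable density ratios (Zhan et al., 2022). Value realizability and coverage are insufficient for independent transitions (Foster et al., 2022). They are also insufficient for evaluating a policy from trajectories when only that policy's values are realizable (Jia et al., 2024).

The closest positive results assume that the Q-values of *every* policy are realizable. Building on Weisz et al. (2023), Tkachuk et al. (2024; 2025) obtain polynomial bounds in the linear case from the trajectories of one Markov policy that covers all others. Zheng (2026) studies computational efficiency under all-policy linear realizability, and *Safe to Switch* (2026) studies evaluation when only the target is covered. Our setting has no realizable value function. To our knowledge no polynomial bound was known in it for data pooled from several policies.

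Estimating advantages without values goes back to A-learning and structural nested models (Murphy, 2003; Robins, 2004; Lewis and Syrgkanis, 2021). The one-step version of our model is the semiparametric bandit (Krishnamurthy et al., 2018). Pan and Schölkopf (2024) estimate advantages off-policy by also accounting for the effect of transition noise.

Several ingredients are borrowed. The split into value and advantage is that of the dueling architecture (Wang et al., 2016) and PGQL. With no corrections, our target is the Q($\lambda$) return of Harutyunyan et al. (2016). Yu et al. (2018) vary $\lambda$ to keep traces bounded. Known states come from Kearns and Singh (2002). We also use Doeblin's minorization and Maurey's sampling argument (see Barron, 1993). The new elements are the link between error growth and forgetting, the way the mixing weight is measured, and the cascade that exploits the link.

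## 2 Reinforcement learning from replay

We consider a Markov decision process with horizon $H$, a finite action set $\mathcal A$ of size at least two, and disjoint finite layers of states $\mathcal S_1,\dots,\mathcal S_H$. No bound will depend on the number of states. A single terminal state follows layer $H$. The transition probabilities are $P(s'|s,a)$, and the reward $r_t\in[0,1]$ has mean $r(s_t,a_t)$. A Markov policy takes action $a$ at $s$ with probability $\pi(s,a)$ and has value functions $Q^\pi$ and $V^\pi$. For any policy, Markov or not, $J(\pi)$ is the expected total reward and $d^\pi_t$ is the law of $s_t$.

A bar denotes the uniform average over actions, as in $\bar r(s)$ and $\bar P(s'|s)$. We put
$$D(s'|s,a)=P(s'|s,a)-\bar P(s'|s).$$
Kernels act on functions of the next state, so that $PF(s,a)=\sum_{s'}P(s'|s,a)F(s')$.

### 2.1 Linear action effects

The learner knows features $\phi(s,a)\in\mathbb R^d$. We center them so that $\sum_a\phi(s,a)=0$.

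**Assumption 1.** There are unknown vectors $\vartheta_t$ and $\psi(s')$ such that, for $s\in\mathcal S_t$ and $s'$ in the next layer,
$$r(s,a)-\bar r(s)=\phi(s,a)^\top\vartheta_t,\qquad D(s'|s,a)=\phi(s,a)^\top\psi(s').$$

No structure is imposed on $\bar r$ or $\bar P$, and we need no norm bounds. Every linear MDP satisfies the assumption. In general, however, two states with identical features may have entirely different values.

The assumption makes $Q^\pi-\bar Q^\pi$ linear in $\phi$ on each layer for every Markov policy. In other words, the compatible critic of a log-linear policy is exact. The converse holds in the absence of exact ties. Call a state *tied* if all its actions have equal Q-values under every Markov policy.

**Lemma 1.** *If $Q^\pi-\bar Q^\pi$ is linear in $\phi$ on each layer for every Markov policy, and each layer has at most one tied state, then Assumption 1 holds.*

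*Proof.* We compare policies as in Weisz et al. (2023). If $s'\in\mathcal S_{t+1}$ is not tied, there are two policies that differ only at $s'$ and have different values there. On layer $t$ their Q-values differ by a nonzero multiple of $P(s'|\cdot,\cdot)$, so $D(s'|\cdot,\cdot)$ is linear. For the one remaining state use $\sum_{s'}D(s'|s,a)=0$. For the reward use $r=Q^\pi-PV^\pi$. ∎

### 2.2 The replay buffer

The buffer consists of $m$ batches. Batch $i$ holds $N$ independent episodes of a Markov policy $\mu_i$ with $\mu_i(s,a)\ge\tau$. The policy $\mu_i$ may depend in any way on the earlier batches. The learner sees the batch of each episode and the probability of each action taken. The pooled state distribution is
$$\nu_t=\frac1m\sum_{i=1}^m d_t^{\mu_i}.$$
A policy $\pi$ is *$C$-covered* if $d^\pi_t\le C\nu_t$ for all $t$. No single $\mu_i$ has to cover it.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose Assumption 1 holds and the buffer is as above. Let $\epsilon,\delta\in(0,1)$, $C\ge1$ and*
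$$N\ \ge\ \Big(\frac{d\,m\,H\,C\log(e/\delta)}{\tau\,\epsilon}\Big)^{c_0}.\tag{1}$$
*With probability at least $1-\delta$, the algorithm of §4.1 returns a policy $\hat\pi$ such that $J(\hat\pi)\ge J(\pi)-\epsilon$ for every $C$-covered policy $\pi$.*

The proof occupies the next two sections. Two concentration arguments are deferred to the appendix.

## 3 Policy gradient on replay data

In this section we describe what one batch says about the advantages and why batches are hard to combine. We then derive the forgetting property that resolves the difficulty.

### 3.1 Known states

For a sufficiently large absolute constant $c_1$, set
$$n_0=\lceil 12CdH^2/\epsilon\rceil,\qquad M=\lceil c_1n_0^2\log(emH/\delta)\rceil,\qquad \Gamma=6mn_0/\tau .$$
Divide each batch into blocks of $n_0$ episodes. By discarding a remainder we may assume that $n_0$ divides $N$.

Fix a layer $t$ and let $G(s)=\sum_a\phi(s,a)\phi(s,a)^\top$. Write $G_b$ for the sum of $G(s_t)$ over block $b$, and $\Sigma_j$ for the sum over batch $j$. Batch $j$ *knows* $s\in\mathcal S_t$ if $G(s)\preceq G_b$ for at least half of its first $M$ blocks. A state is *known* if some batch knows it, and then $j(s)$ denotes the first such batch. Let $\chi(s)$ be the indicator that $s$ is known.

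**Lemma 2.** *If $N\ge Mn_0$, then with probability at least $1-\delta/2$ the following hold for every layer $t$, known $s\in\mathcal S_t$, action $a$ and next state $s'$:*

*(a) the unknown states have $\nu_t$-probability at most $6d/n_0$;*

*(b) $\phi(s,a)\phi(s,a)^\top\preceq (4n_0/N)\,\Sigma_{j(s)}$;*

*(c) $|D(s'|s,a)|\le\Gamma\,\nu_{t+1}(s')$.*

The proof is in Appendix A. We work on this event from now on.

### 3.2 Advantage estimates

Consider a target $Y=\iota r_t+Y'$, where $\iota\in\{0,1\}$ and $Y'$ is a function of the episode from $s_{t+1}$ onward. For known $s\in\mathcal S_t$ define
$$\mathsf R_t[Y](s,a)=\phi(s,a)^\top\hat\theta_{j(s)},\qquad
\hat\theta_j=\Sigma_j^\dagger\sum_{\text{batch }j}\frac{\phi(s_t,a_t)\,Y}{\mu_j(s_t,a_t)} .$$
This is the natural policy gradient (Kakade, 2001) of a log-linear policy at layer $t$, taken at the uniform policy. Only one action is reweighted. We apply $\mathsf R_t$ to vector targets coordinate by coordinate.

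Throughout, $\mathbf E^j$ is the expectation over a fresh episode of $\mu_j$, with all fitted functions held fixed. Let $F^j(s')=\mathbf E^j[Y'\mid s_{t+1}=s']$ and $\theta_j=\iota\vartheta_t+\sum_{s'}\psi(s')F^j(s')$. The features are centered and $\mu_j$ is Markov, so
$$\mathbf E^j\Big[\frac{\phi(s_t,a_t)Y}{\mu_j(s_t,a_t)}\,\Big|\,s_t\Big]=G(s_t)\theta_j .$$
The unknown state value has cancelled. Define the noise
$$\zeta_j=\Sigma_j^{\dagger/2}\sum_{\text{batch }j}\Big(\frac{\phi(s_t,a_t)Y}{\mu_j(s_t,a_t)}-G(s_t)\theta_j\Big),\qquad
\xi=\sqrt{4n_0/N}\,(\zeta_1,\dots,\zeta_m)\in\mathbb R^{md}.$$
Let $\varphi(s,a)\in\mathbb R^{md}$ equal $\sqrt{N/(4n_0)}\,\Sigma_{j(s)}^{\dagger/2}\phi(s,a)$ in position $j(s)$ and zero elsewhere. By Lemma 2(b), $\phi(s,a)$ lies in the range of $\Sigma_{j(s)}$ and $\|\varphi(s,a)\|_2\le1$. Hence
$$\mathsf R_t[Y](s,a)=\iota\,(r-\bar r)(s,a)+DF^{j(s)}(s,a)+\xi^\top\varphi(s,a).\tag{2}$$

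### 3.3 Several policies

This subsection is motivation and is not used in the proof. A-learning corrects the observed return by the estimated regret of each action:
$$Y_t=r_t+Y_{t+1}-\hat A_t(s_t,a_t)+\max_a\hat A_t(s_t,a),\qquad \hat A_t=\mathsf R_t[r_t+Y_{t+1}].$$
Suppose all states are known. With exact advantages, the conditional mean of $Y_t$ is the same under every $\mu_i$. With estimated advantages it is a common function plus an error $U^i_t$, and (2) gives
$$U^i_t(s)=\sum_a\mu_i(s,a)\big(PU^i_{t+1}-DU^{j(s)}_{t+1}-\xi_t^\top\varphi\big)(s,a).$$
With one batch the first two terms combine to $\bar PU_{t+1}$, and the errors merely add.

With several batches the errors can multiply. Take two states $\pm1$ per layer, let action $a=\pm1$ lead to state $a$, and let each policy have mean action $0.8s$ or $-0.8s$. Without new noise, the half-differences $u^i=(U^i(1)-U^i(-1))/2$ obey $u^i_t=\pm0.8\,(u^i_{t+1}-u^j_{t+1})$. If three batches take turns as $j$, suitable signs send the triple $(x,-y,0)$ to $0.8\,(0,x+y,-x)$. This is a Fibonacci recursion with growth factor about $1.29$.

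Replacing the return by a fitted value stops the growth, since a fitted value does not depend on the batch. It also introduces a bias, since we have no correct model of the values.

### 3.4 Connection to forgetting

Define the part of the transition that is common to all actions, and the mass that remains:
$$B(s'|s)=\min_aP(s'|s,a),\qquad \kappa(s)=1-\sum_{s'}B(s'|s).$$
We think of $\kappa(s)$ as the influence of the action at $s$. Define also the hidden units
$$u_\theta(s)=\min\{1,\ \max_a\phi(s,a)^\top\theta\}\in[0,1].$$
The *stopped process* is the one that ends, with no further reward, on reaching an unknown state.

**Lemma 3.**

*(a) We have $\sum_{s'}|D(s'|s,a)|\le2\kappa(s)$ and $\sum_s\nu_t(s)B(s'|s)\le\nu_{t+1}(s')$.*

*(b) There are vectors $\theta(s')$ such that, for every known $s\in\mathcal S_t$,*
$$\bar P(s'|s)-B(s'|s)=\Gamma\,\nu_{t+1}(s')\,u_{\theta(s')}(s).$$

*(c) Start the stopped process from $s_t\sim\nu_t$ and follow any policy. The probability of reaching $s\in\mathcal S_u$, for $t\le u\le H$, is at most $2\Gamma H\nu_u(s)$.*

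*Proof.* Both $P(\cdot|s,a)$ and $\bar P(\cdot|s)$ dominate $B(\cdot|s)$, which gives the first part of (a). The transition kernel of each $\mu_i$ also dominates $B$, and averaging over $i$ gives the second.

For (b), note that $\bar P-B=\max_a(-D)$ and take $\theta(s')=-\psi(s')/(\Gamma\nu_{t+1}(s'))$. By Lemma 2(c) the truncation at 1 is inactive. If $\nu_{t+1}(s')=0$, both sides vanish for any $\theta(s')$.

For (c), Lemma 2(c) gives $P(s'|s,a)\le B(s'|s)+2\Gamma\nu_{u+1}(s')$ at known $s\in\mathcal S_u$. By (a) and induction, the probability is at most $(1+2\Gamma(u-t))\nu_u(s)$. ∎

By part (b), a network with hidden units $u_\theta$ can represent $(\bar P-B)F$ on known states for *every* $F$. The remainder $BF$ is an average against a kernel of mass $1-\kappa$. So whatever the network cannot represent decays at rate $\kappa$. By part (a), the same $\kappa$ limits the growth of errors.

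## 4 The combined algorithm

In this section we give the algorithm and prove Theorem 1.

### 4.1 The update

Set
$$\sigma=\frac1{2H},\qquad K=20\Gamma H^2,\qquad n_1=\lceil8\Gamma^2K^2\rceil,$$
and let $k$ be the least integer with $(4/3)^{k/2}\ge K^2/\epsilon$. Then $5^k\le5(K^2/\epsilon)^{12}$.

**The cascade.** Returns are vectors $x=(x_0,\dots,x_k)$. We write $\mathbf e_0,\dots,\mathbf e_k$ for the coordinate vectors and $\mathbf 1$ for their sum. For a mixing weight $\eta\in[0,1]$, let
$$L_\eta x=(1-\eta)\,x+\eta\,(0,x_0,\dots,x_{k-1}).$$
We measure noise and bias in two different norms,
$$\|x\|_-=\max_n4^{-n}|x_n|,\qquad \|x\|_+^2=\sum_n(4/3)^nx_n^2 .$$
The triangle inequality and convexity of the square give
$$\|L_\eta x\|_-\le(1-\tfrac34\eta)\|x\|_-,\qquad \|L_\eta x\|_+^2\le(1+\tfrac13\eta)\|x\|_+^2,\qquad \|L_\eta x\|_1\le\|x\|_1 .\tag{3}$$
We also have
$$\mathbf 1^\top L_\eta x=\mathbf 1^\top x-\eta x_k,\qquad \|x\|_1\le2\|x\|_+,\qquad\|x\|_+\le2\cdot5^k\|x\|_- .\tag{4}$$

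**The value network.** Let $\mathcal V$ consist of the functions $v(s)=\sum_{l=1}^{n_1}w_l\,u_{\theta_l}(s)$ with $\theta_l\in\mathbb R^d$, $w_l\in\mathbb R^{k+1}$ and
$$\sum_l\|w_l\|_+\le4\Gamma K,\qquad \sum_l|\mathbf 1^\top w_l|\le8\Gamma H .$$

**The probes.** We do not know $\kappa$. To set the mixing weight we inject artificial errors and measure how they propagate. There is one probe $p=(u,n,\ell)$ for each layer $u$, level $n\in\{0,\dots,k\}$ and coordinate $\ell\in\{1,\dots,md\}$. Each probe has its own return $Y^p_t$.

**The backward pass.** Start from $Y_{H+1}=Y^p_{H+1}=0$. For $t=H,\dots,1$ perform the following steps. At unknown states the advantage estimates are taken to be zero.

1. *Policy gradient.* For the main return and each probe $p=(u,n,\ell)$, compute
$$\hat A_t=\mathsf R_t[r_t\mathbf e_0+Y_{t+1}],\qquad \hat A^p_t=\mathsf R_t[Y^p_{t+1}]+\sigma\,\mathbb 1\{u=t\}\,\varphi_\ell\,\mathbf e_n .$$

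2. *Mixing weight.* Set
$$\hat\kappa(s)=\min\Big\{3,\ \max_{p,a}\|\hat A^p_t(s,a)\|_-\Big\},\qquad \eta(s)=\frac{4\hat\kappa(s)}{3(1+\hat\kappa(s))}\in[0,1].$$

3. *Value fit.* Choose $v_t\in\mathcal V$ to minimize, to within an additive 2, the average over the whole buffer of
$$\chi(s_t)\big(1+\tfrac13\eta(s_t)\big)\,\big\|r_t\mathbf e_0+Y_{t+1}-\hat A_t(s_t,a_t)-v(s_t)\big\|_+^2 .\tag{5}$$

4. *Q-learning backup.* Put $\hat Q_t(s,a)=\mathbf 1^\top(v_t(s)+\hat A_t(s,a))$ and
$$Y_t=\chi(s_t)\Big[\mathbf e_0\max_a\hat Q_t(s_t,a)+L_{\eta(s_t)}\big(r_t\mathbf e_0+Y_{t+1}-\hat A_t(s_t,a_t)-v_t(s_t)\big)\Big],$$
$$Y^p_t=\chi(s_t)\,L_{\eta(s_t)}\big(Y^p_{t+1}-\hat A^p_t(s_t,a_t)\big).$$

The output $\hat\pi$ is greedy with respect to $\hat Q_t$ at known states and arbitrary elsewhere. Apart from the $H$ network fits, the algorithm uses polynomially many elementary and matrix operations.

To interpret the update, take $k=0$. Then $\eta=0$ gives the corrected Monte Carlo return of §3.3, and $\eta=1$ gives the Q-learning target. For $k>0$, the part of the residual that bootstrapping would discard moves to the next level and is learned there. Only level $k$ discards anything.

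The next lemma, proved in Appendix B, contains the remaining probability. Put
$$\epsilon_1=\frac{\epsilon}{400H^25^k},\qquad Y_{\max}=4^{k+1}(13\Gamma KH)^2 .$$
Call a function of the episode *bounded* if its absolute value is at most $Y_{\max}$ on every sequence of states, actions and rewards.

**Lemma 4.** *Under (1), the following hold with probability at least $1-\delta/2$.*

*(a) Every scalar regression in step 1 whose target is bounded has $\|\xi\|_1\le\epsilon_1/((k+1)H)$.*

*(b) For every $t$ and every $v\in\mathcal V$ for which (5) is bounded, its buffer average is within 1 of its expectation under $\frac1m\sum_i\mathbf E^i$.*

The rest of the argument is deterministic on the events of Lemmas 2 and 4.

### 4.2 Stability

Here we show that the measured weights are large enough to control all errors and small enough to be offset by forgetting.

A *forcing* is a sequence $\xi=(\xi_t)$ of $(k+1)\times md$ matrices. Its entries are indexed by the probes, and $\|\xi\|_1$ is the sum of their absolute values. Given a forcing, consider the linear system
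$$\begin{aligned}
\Delta_t(s,a)&=DU^{j(s)}_{t+1}(s,a)+\xi_t\varphi(s,a),\\
Z^i_t(s)&=\sum_a\mu_i(s,a)\big(PU^i_{t+1}(s,a)-\Delta_t(s,a)\big),\\
U^i_t(s)&=L_{\eta(s)}Z^i_t(s).
\end{aligned}\tag{6}$$
These equations apply at known states. All three quantities are zero at unknown states, and $U^i_{H+1}=0$.

**Lemma 5.** *At every known state,*
$$\big(1+\tfrac13\eta(s)\big)\big(1-\kappa(s)\big)\le1+\sigma .\tag{7}$$
*For every forcing, the solution of (6) satisfies $\|U^i_t\|_-\le4H\|\xi\|_1$ and $\|\Delta_t\|_-\le12H\|\xi\|_1$ everywhere.*

*Proof.* We first show by backward induction that $\|Y^p_t\|_-\le1$ on every sequence. Suppose this holds at $t+1$. The coordinates of $Y^p_{t+1}$ are then at most $4^k$ in absolute value, so Lemma 4(a) applies. Since $\epsilon_1\le\sigma/2$, equation (2) and Lemma 3(a) give
$$\|\hat A^p_t(s,a)\|_-\le2\kappa(s)+2\sigma\le3 .$$
The truncation in step 2 is therefore inactive. By (3),
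$$\|Y^p_t\|_-\le(1-\tfrac34\eta)(1+\hat\kappa)=1,$$
which completes the induction. Moreover $\eta/3\le\frac49\hat\kappa\le\kappa+\sigma$, and (7) follows.

By (2), the functions $U^i_t(s)=\mathbf E^i[Y^p_t\mid s_t=s]$ and $\Delta_t=\hat A^p_t$ solve (6) for a forcing $\xi^p$. This forcing is $\sigma$ in entry $p$, plus regression noise of total $\ell_1$ norm at most $\epsilon_1$. We have just seen that these solutions satisfy $\|U\|_-\le1$ and $\|\Delta\|_-\le3$.

The square matrix with columns $\xi^p$ is thus $\sigma I+\Xi$, where $\|\Xi\|_{1\to1}\le\sigma/2$. It is invertible, and every forcing can be written as
$$\xi=\sum_p\alpha_p\xi^p,\qquad \|\alpha\|_1\le(2/\sigma)\|\xi\|_1=4H\|\xi\|_1 .$$
With the weights $\eta$ held fixed, (6) is linear in the forcing. The two bounds follow. ∎

### 4.3 Bellman residual

We now compare the returns with a function $X_t$ of the state that does not depend on the batch. Let $X_{H+1}=0$ and define
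$$\begin{gathered}
h_t=\bar r\,\mathbf e_0+\bar PX_{t+1},\qquad A_t=(r-\bar r)\,\mathbf e_0+DX_{t+1},\\
\rho_t=\chi\,(h_t-v_t),\qquad X_t=\chi\,\mathbf e_0\max_a\hat Q_t+L_\eta\rho_t .
\end{gathered}\tag{8}$$
Put $U^i_t(s)=\mathbf E^i[Y_t\mid s_t=s]-X_t(s)$, and put $\Delta_t=\hat A_t-A_t$ at known states. By (2), $\Delta_t$ satisfies the first line of (6), with the noise of the main regressions as forcing. Since $r\mathbf e_0+PX_{t+1}=h_t+A_t$, at known states we have
$$\mathbf E^i\big[r_t\mathbf e_0+Y_{t+1}-\hat A_t(s_t,a_t)\,\big|\,s_t=s\big]=h_t(s)+Z^i_t(s).\tag{9}$$
Comparing step 4 with (8) gives the last line of (6).

Suppose the main targets at layers $u\ge t$ are bounded. Their total noise is then at most $\epsilon_1$, and the forcing at earlier layers does not affect layers $u\ge t$. Lemma 5 gives $\|\Delta_u\|_-\le12H\epsilon_1$ and $\|Z^i_u\|_-\le16H\epsilon_1$. By (4),
$$\|\Delta_u(s,a)\|_1\le\frac{\epsilon}{8H},\qquad\|Z^i_u(s)\|_+\le1\qquad(u\ge t).\tag{10}$$

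Now let $V_t=\mathbf 1^\top X_t$. When we sum the coordinates in (8) using (4), the value network cancels. At known states we are left with
$$V_t(s)=\max_a\big(r+g_t+PV_{t+1}\big)(s,a),\qquad g_t(s,a)=\mathbf 1^\top\Delta_t(s,a)-\eta(s)\rho_{t,k}(s),\tag{11}$$
where $\rho_{t,k}$ is the last coordinate of $\rho_t$. The policy $\hat\pi$ attains the maximum, and $V_t=0$ at unknown states.

Thus $\hat\pi$ is exactly optimal in the stopped process with reward $r+g$. The error of the value network enters only through its last coordinate.

### 4.4 The value network

It remains to bound that coordinate. For vector functions on $\mathcal S_t$ define the seminorm
$$\|f\|_{(t)}^2=\mathbf E_{\nu_t}\big[\chi\,(1+\tfrac13\eta)\,\|f\|_+^2\big],$$
and let $\mathcal E_t^2=\mathbf E_{\nu_t}\|X_t\|_+^2$. Let $b_{H+1}=0$ and $b_t=\sqrt{1+\sigma}\,b_{t+1}+13\Gamma H$. Since $(1+\sigma)^{H/2}\le e^{1/4}$, we have $b_t\le K$.

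**Lemma 6.** *For every $t$:*

*(a) $\|\rho_t\|_{(t)}\le b_t$ and $\mathcal E_t\le b_t$;*

*(b) $\|Y_t\|_1\le13\Gamma K(H+1-t)$ on every sequence;*

*(c) in the stopped process started from $\nu_t$, every policy has $\mathbf E\sum_{u\ge t}|g_u(s_u,a_u)|\le\epsilon/4$.*

*Proof.* We use backward induction, all quantities being zero at $H+1$. Assume the statements for the layers after $t$.

By (b), the main targets at layers $u\ge t$ are bounded, so (10) holds. By (c) and (11),
$$\mathbf E_{\nu_{t+1}}|V_{t+1}|\le H+\epsilon/4\le2H .$$
We combine this with $\mathcal E_{t+1}\le K$, Lemma 2(c), (4) and the constraints defining $\mathcal V$. At known states, and for every $v\in\mathcal V$, we obtain
$$\begin{gathered}
\|\hat A_t\|_1\le1+2\Gamma K+1\le3\Gamma K,\qquad\|v\|_1\le8\Gamma K,\\
|\hat Q_t|\le8\Gamma H+1+2\Gamma H+1\le12\Gamma H .
\end{gathered}\tag{12}$$
By (3), $\|Y_t\|_1\le\|Y_{t+1}\|_1+13\Gamma K$, which proves (b). The vector inside (5) has $\ell_1$ norm at most $13\Gamma KH$ at known states. So the loss is bounded for every $v\in\mathcal V$.

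*A good network exists.* Let $v^\circ=(\bar P-B)X_{t+1}$, so that $h_t-v^\circ=\bar r\,\mathbf e_0+BX_{t+1}$. By the Cauchy–Schwarz inequality,
$$\|BX_{t+1}(s)\|_+^2\le(1-\kappa(s))\sum_{s'}B(s'|s)\,\|X_{t+1}(s')\|_+^2 .$$
Multiply by $\nu_t\chi(1+\eta/3)$, sum over $s$, and apply (7) and Lemma 3(a). This gives $\|BX_{t+1}\|_{(t)}^2\le(1+\sigma)\mathcal E_{t+1}^2$, and hence
$$\|h_t-v^\circ\|_{(t)}\le\sqrt{1+\sigma}\,\mathcal E_{t+1}+2 .\tag{13}$$

Draw $s'_1,\dots,s'_{n_1}$ independently from $\nu_{t+1}$. Form the network with $w_l=\Gamma X_{t+1}(s'_l)/n_1$ and $\theta_l=\theta(s'_l)$. By Lemma 3(b) its mean is $v^\circ$ at known states, and
$$\mathbf E\sum_l\|w_l\|_+\le\Gamma K,\qquad \mathbf E\sum_l|\mathbf 1^\top w_l|\le2\Gamma H,\qquad \mathbf E\|v-v^\circ\|_{(t)}^2\le\frac{4\Gamma^2K^2}{3n_1}\le\frac16 .$$
Since $\frac14+\frac14+\frac16<1$, Markov's inequality shows that some $v^*\in\mathcal V$ has $\|v^*-v^\circ\|_{(t)}\le1$.

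*The fitted network is nearly as good.* By (9), the expected loss equals $\|h_t+\tilde Z-v\|_{(t)}^2$ plus a term independent of $v$. Here $\tilde Z(s)$ is a convex combination of the $Z^i_t(s)$, so $\|\tilde Z\|_{(t)}\le2$ by (10). By Lemma 4(b), the expected loss of $v_t$ exceeds that of $v^*$ by at most 4. Therefore, using (13),
$$\|\rho_t\|_{(t)}\le\|h_t+\tilde Z-v^*\|_{(t)}+4\le\sqrt{1+\sigma}\,\mathcal E_{t+1}+9 .$$
By (3), (8) and (12), $\mathcal E_t\le\|\rho_t\|_{(t)}+12\Gamma H$. Since $9\le\Gamma H$, this proves (a).

*The last coordinate is small.* For $u\ge t$, part (a) and the choice of $k$ give
$$\mathbf E_{\nu_u}|\rho_{u,k}|\le(3/4)^{k/2}K\le\epsilon/K .$$
By (10) and Lemma 3(c), every policy therefore has
$$\mathbf E\sum_{u\ge t}|g_u|\le\frac\epsilon8+H\cdot2\Gamma H\cdot\frac\epsilon K\le\frac\epsilon4 ,$$
which is (c). ∎

The lemma does not say that the value network is accurate. It allows an error as large as $K$, which exceeds the range of the returns. What matters is that this bound holds in a norm that gives level $k$ exponentially large weight.

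### 4.5 Performance of the policy

We can now prove Theorem 1. Write $\tilde J_f$ for the expected total reward in the stopped process with reward $f$. Let $\pi$ be $C$-covered. By Lemma 2(a), it visits an unknown state with probability at most $6CHd/n_0\le\epsilon/(2H)$. Hence $\tilde J_r(\pi)\ge J(\pi)-\epsilon/2$.

Rewards are nonnegative, and $\nu_1$ is the initial distribution. Using (11) once and Lemma 6(c) twice,
$$J(\hat\pi)\ge\tilde J_r(\hat\pi)\ge\tilde J_{r+g}(\hat\pi)-\frac\epsilon4\ge\tilde J_{r+g}(\pi)-\frac\epsilon4\ge\tilde J_r(\pi)-\frac\epsilon2\ge J(\pi)-\epsilon .$$
The events of Lemmas 2 and 4 hold together with probability at least $1-\delta$. ∎

## 5 Fixed mixing weights

Our returns contain products of state-dependent factors along the episode. In this section we show that some dependence on more than two time steps is needed, in the statistical query model of Kearns (1998).

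A *two-time query* consists of a batch $i$, two layers $t\le u$, and a function $f$ with values in $[-1,1]$. An answer is any number within a given tolerance of
$$\mathbf E^i f(s_t,a_t,r_t,s_u,a_u,r_u).$$
Consider PGQL with a fixed mixing weight and an $n$-step or Monte Carlo critic. Whatever the architecture, each coordinate of its expected update on the buffer is a linear combination of such expectations. The same is true of one-step Q-learning, of the A-learning recursion in §3.3, and of the Q($\lambda$) of Harutyunyan et al. with constant $\lambda$.

**Theorem 2.** *For every even $H\ge4$ and every integer $q$, there is a family of MDPs satisfying Assumption 1 with the following properties. The members share their states, four actions, features of dimension $d\le8H$, and two behavior policies with $\tau=1/16$.*

*(a) Each member has a 2-covered policy with return at least $\frac12+\frac1{600H^2}$.*

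*(b) Consider any learner whose only access to the MDP is through $q$ adaptive two-time queries of tolerance $e^{-H/8}$. For some member and some valid answers, its output has return at most $\frac12$ with probability at least $2/5$.*

By Theorem 1, a number of episodes polynomial in $H$ suffices to exceed return $\frac12$ with high probability on this family.

### 5.1 Construction

Let $T=H-3$, which is odd, and number the layers $0,\dots,T+2$. An action is a pair of signs $(a,b)$. For $i=\pm1$, the policy $\mu_i$ draws the two signs independently, each with mean $i/2$. Set
$$p=\frac1{10T},\qquad\varrho=1-2p,\qquad\gamma=p^2,\qquad\beta_t=((1-p)\varrho)^{T-t}.$$

Let $z_0,z_1,\dots$ be a stationary chain of signs that flips with probability $p$ at each step. Put $F(z,z')=(z-\varrho z')/(1-\varrho^2)$. If $z,z'$ are adjacent terms of the chain, in either order, then
$$\mathbf E[F(z,z')\mid z]=z,\qquad\mathbf E[F(z,z')\mid z']=0,\qquad|F|\le\frac1{2p}.\tag{14}$$

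Layer 0 has one state, from which the episode becomes *active*. An active state at layer $t$ has a visible part $(n_t,z_t)$, where $n_t=a_1+\dots+a_{t-1}$, and a hidden part $(z_{t-1},b_{t-1})$.

At each of the layers $1,\dots,T$, an active episode exits to a *corridor* with probability $p$, whatever the action. At layer $T+1$ it exits for certain. The visible part of a corridor state says only that it is in the corridor. Its hidden part is a sign $y$ that never changes. The only reward is $(1+y)/2$, paid at the last layer.

The family has a parameter $\omega=\pm1$. On an exit from layer $t$, the sign $y$ has mean $\omega c_t$, where
$$c_t=-2\gamma\,\frac{1-p}{p}\,\beta_t\,b_{t-1}F(z_t,z_{t-1})\quad(t\le T),\qquad c_{T+1}=\gamma\operatorname{sign}(n_{T+1})\,F(z_T,z_{T+1}).$$
By (14), $|c_t|\le1$.

We conceal the hidden part among many states, a device also used by Foster et al. (2022). Encode it as a pair of signs. On entering layer $t\ge1$, draw a fresh uniform index $l\in\{1,\dots,R\}$. The state consists of the visible part, the index $l$, and the hidden pair multiplied coordinatewise by a key $\mathsf k_t(l)\in\{\pm1\}^2$. A member of the family is specified by $\omega$ and the keys.

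Each transition kernel is the sum of an action-independent term and a term depending only on the visible part and the action. Rewards do not depend on the action. So Assumption 1 holds with centered indicator features of the visible part and the action, and $d\le8H$.

### 5.2 Returns

By (14), for $t\le T$ the quantity $c_t$ has mean zero given the history through the previous action. For any policy, therefore,
$$\mathbf E y=\omega\gamma(1-p)^T\,\mathbf E\big[\operatorname{sign}(n_{T+1})\,z_T\ \big|\ \text{active at }T+1\big].$$
For fixed keys, the expectation on the right does not depend on $\omega$. The returns of any policy under $\omega=1$ and $\omega=-1$ thus sum to one.

Let $\pi$ act uniformly at layer 0 and then follow $\mu_{\omega z_1}$. The majority of its votes $a_t$ equals $\omega z_1$ with probability at least $3/4$. Hence
$$\mathbf Ey\ge\tfrac12\gamma(1-p)^T\varrho^{T-1}\ge0.36\,\gamma,$$
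and $J(\pi)\ge\frac12+\frac1{600H^2}$.

At layers 0 and 1 the state distribution of $\pi$ is $\nu_t$. At later active states it is at most $d^{\mu_1}_t+d^{\mu_{-1}}_t=2\nu_t$. The probability of being in the corridor does not depend on the policy, and under each $\mu_i$ the sign $y$ is uniform there. So $\pi$ is 2-covered, which proves (a).

### 5.3 Queries

Let $x_t$ be the visible part of the state. Under $\mu_i$, at an active state with $1\le t\le T$,
$$\begin{aligned}
\omega\,\mathbf E^i[y\mid x_t,a_t,b_t]
&=p\,\mathbf E^i[c_t\mid x_t]+(1-p)\gamma\beta_tz_t\,\mathbf E^i[\operatorname{sign}(n_{T+1})\mid n_t,a_t]\\
&=(1-p)\gamma\beta_tz_t\,\mathbf E^i[\operatorname{sign}(n_{T+1})-i\mid n_t,a_t].
\end{aligned}$$
The second line uses (14) and the fact that $b_{t-1}$ has mean $i/2$ and is independent of $n_t$ and of the chain. The conditional mean is zero at layer 0, at layer $T+1$ and in the corridor, by (14) and the symmetry of the chain. Hoeffding's inequality gives $\Pr(\operatorname{sign}(n_{T+1})\ne i)\le e^{-T/8}$. So at every layer
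$$\mathbf E^i\big|\mathbf E^i[y\mid x_t,a_t,b_t]\big|\le2\gamma e^{-T/8}.\tag{15}$$

Now draw the keys independently and uniformly. Call the average of a query over the keys its *blind value*. In this average, the indices and the masked pairs are uniform and independent of everything else. The law of the visible parts and actions does not depend on $\omega$, so only queries involving the last layer can distinguish the two signs.

At the last layer the visible part is constant and the action is independent of the past. Such a query therefore reduces to $\mathbf E^i[f_0+yf_1]$, where $f_0,f_1$ are functions of $(x_t,a_t,b_t)$ and $|f_1|\le1$. By (15), its two blind values differ by at most $4\gamma e^{-T/8}\le\frac12e^{-H/8}$.

A query depends on at most $2R$ keys, each of which changes it by at most $2/R$. By the bounded differences inequality, it is within $\frac12e^{-H/8}$ of its blind value except with probability $2\exp(-Re^{-H/4}/16)$.

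Answer each query with its blind value for $\omega=1$ whenever that answer is valid, and truthfully otherwise. The queries and output generated by the blind answers are independent of $\omega$ and of the keys. For $R$ large enough, all $q$ blind answers are valid under both signs with probability at least $0.9$. In that event the output has return at most $\frac12$ under one of the signs. Averaged over the family, the learner fails with probability at least $0.45$, which proves (b). ∎

## 6 Conclusions

When action effects are linear, a model of the values is not needed to learn from batches of randomized Markov policies with logged action probabilities. Policy gradient supplies advantage estimates from which the unknown values cancel. Q-learning keeps the errors of different batches from compounding, and the bias it introduces can be removed because influential actions force the process to forget.

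The result has several limits. The degree of the polynomial is large, and we have not tried to optimize or test the algorithm. We do not know how to perform the network fit in polynomial time. We assume exact linearity and polynomially many episodes from each policy, so a buffer whose policy changes after every episode is not covered. Theorem 2 concerns expected updates known to limited precision, and is not a sample lower bound for arbitrary learners.

## References

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

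A. Harutyunyan, M. Bellemare, T. Stepleton and R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.

Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

S. Kakade. A natural policy gradient. *NIPS*, 2001.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

G. Lewis and V. Syrgkanis. Double/debiased machine learning for dynamic treatment effects. *NeurIPS*, 2021.

S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.

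B. O'Donoghue, R. Munos, K. Kavukcuoglu and V. Mnih. Combining policy gradient and Q-learning. *ICLR*, 2017. arXiv:1611.01626.

H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. arXiv:2402.12874, 2024.

J. Robins. Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*, 2004.

*Safe to Switch: Target-covered off-policy evaluation via policy replacement.* arXiv:2612.28655, 2026.

R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.

V. Tkachuk, G. Weisz and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.

V. Tkachuk, C. Szepesvári and X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494, 2025.

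A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Z. Wang, T. Schaul, M. Hessel, H. van Hasselt, M. Lanctot and N. de Freitas. Dueling network architectures for deep reinforcement learning. *ICML*, 2016.

G. Weisz, A. György and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

H. Yu, A. R. Mahmood and R. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR*, 2018.

W. Zhan, B. Huang, A. Huang, N. Jiang and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## A Known states

Here we prove Lemma 2. Fix a layer $t$ and a batch $j$, and condition on the earlier batches. The blocks of batch $j$ are then independent and identically distributed. A union bound over $t$ and $j$ completes each claim below.

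**Part (a).** Take $n_0+1$ positive semidefinite matrices with sum $S$. The numbers $\operatorname{tr}(S^\dagger G)$, one for each matrix $G$, sum to at most $d$. So at most $2d$ of them exceed $1/2$. Each remaining matrix satisfies $G\preceq S/2$, and hence $G\preceq S-G$.

By exchangeability, a fresh state $s\sim d^{\mu_j}_t$ fails the test $G(s)\preceq G_b$ with probability at most $2d/n_0$. Let $p_b$ be this probability conditional on block $b$. By Hoeffding's inequality, the average of $p_b$ over the first $M$ blocks is at most $3d/n_0$, except with probability $\exp(-2M/n_0^2)$.

A state that batch $j$ does not know fails more than half of these tests. By Markov's inequality, such states have $d^{\mu_j}_t$-probability at most $6d/n_0$. Averaging over $j$ gives (a).

**Part (b).** The sets $\{G:\theta^\top G\theta\ge y\}$ are halfspaces in a space of dimension at most $d^2$. Apply the Vapnik–Chervonenkis theorem, noting that $n_0\ge d$. Except with probability $\delta/(4mH)$, the frequency of every such set is within $1/8$ of its probability, both among the first $M$ blocks and among all blocks.

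Suppose batch $j$ knows $s$. Fix any $\theta$ and put $y=(\phi(s,a)^\top\theta)^2$. At least half of the first $M$ blocks have $\theta^\top G_b\theta\ge y$. This event therefore has probability at least $3/8$, and it occurs in at least a quarter of all blocks. Hence $\theta^\top\Sigma_j\theta\ge Ny/(4n_0)$, which is (b).

**Part (c).** The same probability bound gives
$$\tfrac38\,|\phi(s,a)^\top\theta|\le\mathbf E\sqrt{\theta^\top G_b\theta}\le n_0\,\mathbf E^j\sum_{a'}|\phi(s_t,a')^\top\theta| .$$
Take $\theta=\psi(s')$. For every state $x$ in layer $t$,
$$\sum_{a'}|D(s'|x,a')|\le2\sum_{a'}P(s'|x,a')\le\frac2\tau\sum_{a'}\mu_j(x,a')P(s'|x,a').$$
Therefore
$$|D(s'|s,a)|\le\frac{16n_0}{3\tau}\,d^{\mu_j}_{t+1}(s')\le\Gamma\nu_{t+1}(s').\qquad∎$$

## B Uniform estimation

Here we prove Lemma 4. The targets depend on the data, and later policies depend on earlier batches. We therefore bound the errors uniformly over a class fixed in advance. In this appendix, "polynomial" means bounded by an absolute power of the expression in parentheses in (1). In particular, a polynomial quantity does not depend on $N$.

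We use two standard facts.

**Fact 1** (Goldberg and Jerrum, 1995). Suppose a class of sets has $n$ real parameters, and membership is decided by at most $T$ arithmetic operations and comparisons. Then its VC dimension is $O(nT)$.

**Fact 2.** Let $x_1,\dots,x_N$ be independent, and let $w_l$ be fixed functions with $\sum_l\|w_l\|_\infty^2\le W^2$. Let $\mathcal F$ be a class of functions bounded by $Y_{\max}$, with pseudo-dimension at most $n\ge1$. For an absolute constant $c$, with probability at least $1-\delta'$,
$$\sup_{f\in\mathcal F}\Big|\sum_l\big(w_l(x_l)f(x_l)-\mathbf E\,w_l(x_l)f(x_l)\big)\Big|\le c\,WY_{\max}\sqrt{n+\log(1/\delta')} .$$
The expectation of the supremum is bounded by symmetrization and chaining, using the uniform covering bound for VC classes under the measure with weights proportional to $w_l(x_l)^2$ (van der Vaart and Wellner, 1996, §§2.2, 2.3 and 2.6). The bounded differences inequality gives the tail.

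**The class.** Every target coordinate and every loss (5) is computed from the features, actions and rewards of one episode by a fixed program. Its parameters are:

- the first $M$ block matrices of each batch and layer;
- one vector in $\mathbb R^d$ for each batch, layer, level and return, where the term injected into a probe is linear in $\phi$ and is absorbed into this vector;
- the weights of the value networks.

The number of parameters is polynomial. So is the number of operations, since a test $G(s)\preceq G_b$ takes $O(d^3)$ operations by symmetric elimination.

Let $\mathcal F$ contain the outputs of these programs for all parameter values, truncated to $[-Y_{\max},Y_{\max}]$. By Fact 1 applied to subgraphs, $\mathcal F$ has polynomial pseudo-dimension $n$. Every bounded target or loss of the algorithm belongs to $\mathcal F$.

**Part (a).** Fix a batch $j$, a layer $t$ and a coordinate $\ell\le d$. Condition on the earlier batches and on the states of batch $j$ at layer $t$. This fixes $\mu_j$ and $\Sigma_j$, and the continuations of the $N$ episodes are independent.

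Coordinate $\ell$ of $\zeta_j$ is a centered sum as in Fact 2, with weights $(\Sigma_j^{\dagger/2}\phi(s_t,a_t))_\ell/\mu_j(s_t,a_t)$. Their squared suprema sum to at most
$$\tau^{-2}\big(\Sigma_j^{\dagger/2}\Sigma_j\Sigma_j^{\dagger/2}\big)_{\ell\ell}\le\tau^{-2}.$$
Take a union bound over $j$, $t$ and $\ell$. With probability at least $1-\delta/4$, every bounded target has
$$\|\xi\|_1\le md\,\sqrt{\frac{4n_0}N}\cdot\frac{c\,Y_{\max}}\tau\sqrt{n+\log(4mdH/\delta)} .$$

**Part (b).** Apply Fact 2 to each batch with weights $1/N$, conditional on the earlier batches. With probability at least $1-\delta/4$, every function in $\mathcal F$ has each of its batch averages within
$$c\,Y_{\max}\sqrt{\frac{n+\log(4m/\delta)}N}$$
of its expectation. The same bound then holds for the buffer average.

The quantities $n$, $n_0$, $M$, $k$, $Y_{\max}$ and $1/\epsilon_1$ are all polynomial. For a large enough absolute constant $c_0$, condition (1) therefore gives $N\ge Mn_0$ and makes both bounds as small as Lemma 4 requires. ∎
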